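# Validating multi-step search: Particle filters admit reusable audits, beam search does not

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent best-of-$n$ selection, order $\log N$ truth labels validate every budget up to $N$. Reasoning systems often build an answer in $H$ steps, and each selection changes what is generated next. We determine whether logarithmic label cost survives this dependence for three standard searches, with arbitrary generators and scorers. For particle filters it does. Without any condition on the weights, the output laws with $n$ and $n+1$ particles differ in total variation by at most $\mathrm{poly}(H)/n$, so $\mathrm{poly}(H)\log N$ labels suffice. For beam search it fails. At depth $O(\log^2N\log\log N)$, one generator and scorer support every reliability curve with values in $[0.01,0.99]$, and order $N$ labels are necessary. For stepwise best-of-$n$ with $N\ge H$, the minimax mean squared error from $T$ labels and $M$ generated steps has order $\sqrt H(1+\log N)/T+H^{3/2}N/M$, capped at a constant. Particle filters pay a higher power of depth, with exponent between $3/2$ and $4$. All lower bounds hold for adaptive audits that know the generator and scorer.

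**Significance.** Scaling curves are usually measured at a few budgets and interpolated between them. Whether interpolation can be trusted depends on the search algorithm. No scorer can make a particle filter distinguish sharply between two nearby large population sizes. A scorer can make beam search record its exact width in the returned answer, so that the system fails at a single untested width. Two algorithms with comparable generation costs can therefore have exponentially different validation costs.

## 1. Introduction

An evaluator rarely knows which computation budget will be deployed, and checking an answer can be expensive. Fitas [1] showed that for independent best-of-$n$ search, a number of labels logarithmic in $N$ serves all budgets up to $N$. Sarkar and Baichoo [2] obtained minimax costs for simultaneous certification, and Liu et al. [3] found the optimal constant for unbiased designs based on ranks. The confidence bands in [2] remain valid for dependent answers, but the minimax laws in all three papers concern one selection among independent candidates. History-dependent generation is left open in [1].

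That case includes blockwise selection, beam search, and particle filtering guided by process rewards [4–6]. Their outputs have no single percentile, and changing the budget can redirect every later step. Particle-filter theory bounds the distance to an ideal distribution under conditions on the weights, mixing, or coverage [7,8]. Such bounds become informative only after the population exceeds a problem-dependent threshold, while an audit must also cover the budgets below it. Beam search is known to respond nonmonotonically to width [9,10]. This alone does not determine label cost, because best-of-$n$ can also be nonmonotone.

We ask how precisely a returned answer can reveal the budget that produced it. We prove a limit on this precision for every particle filter and show that beam search has no comparable limit. We then quantify the cost of depth.

The statistical reductions follow [1] in using normalized envelopes and change of measure [11–13]. The particle-filter proof combines analytic de-Poissonization [14], Laplace representations of random normalizers [15], an asymmetric version of sector preservation for Bernstein functions [16], and polynomial inequalities [17,18]. Its main new step is a class of representations that survives resampling with a controlled loss.

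## 2. Results

### 2.1 Label cost depends on how quickly the output law moves

An *environment* is a finite rooted tree with levels $X_0,\dots,X_H$, a generator, and a scorer. A node contains the full history of a partial answer. The generator draws a child $y$ of $x$ with probability $K(x,y)$, and the scorer assigns each node a real number. Three procedures start at the root with budget $n$.

- **Stepwise best-of-$n$** draws $n$ children of its current node and moves to the best one.
- A **particle filter** holds $n$ nodes with weights $w=\exp(\text{score})$. Each of the next $n$ nodes independently selects a parent in proportion to weight and draws one child. The output is selected from the last level in proportion to weight.
- **Beam search** holds $n$ nodes, draws $b\ge2$ children from each, and keeps the best $n$. It returns the best leaf.

Let $Q_n$ be the law of the returned leaf, and let $f(x)\in[0,1]$ be the unknown probability that leaf $x$ is true. Reliability is

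$$\theta_n=\sum_{x\in X_H}Q_n(x)f(x).\tag{1}$$

For audits with expected budgets of $M$ generated steps and $T$ labels, define

$$\mathfrak R(M,T)=\sup_{\text{environment}}\ \inf_{\text{audit}}\ \sup_f\ \max_{n\le N}\ \mathbb E_f(\widehat\theta_n-\theta_n)^2.\tag{2}$$

A superscript identifies the procedure. When generation is free, the risk in a given environment is at most

$$\frac1{4T}\Big(1+\sum_{n<N}\operatorname{TV}(Q_n,Q_{n+1})\Big).\tag{3}$$

Conversely, an output that distinguishes $J$ budgets forces risk of order $\min\{1,J/T\}$ (SI Section S1). Below, $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.2 A particle filter changes slowly with its population, whatever its weights

**Theorem 1 (Universal regularity of particle filters).** *In every environment of depth $H$, and for every $n\ge CH^6\log^2(2H)$, the particle filter satisfies*

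$$\operatorname{TV}(Q_n,Q_{n+1})\le\frac{CH^4\log(2H)}{n}.\tag{4}$$

*Consequently, for every $N$,*

$$\mathfrak R^{\rm particle}(\infty,T)\le C\,\frac{H^4\log(2H)\log N+H^6\log^2(2H)}{T}.\tag{5}$$

*Both bounds also hold if the filter returns its highest-scoring leaf.*

The constants do not depend on the size of the tree, the smallest transition probability, or the range of the weights. The theorem applies when the population repeatedly collapses onto one ancestor and when the filter is far from convergence.

The difficulty is normalization. One changed particle alters the reproduction rate of all the others, and a direct coupling estimate lets the discrepancy double at each step. We instead approximate $\theta_n$ by a holomorphic function of $n$. This function may be exponentially large in a power of $H$ at complex arguments, but it is bounded at large integers. Its slope is then controlled by the logarithm of the complex bound (SI Section S2).

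### 2.3 Beam search can realize every reliability curve

**Theorem 2 (Arbitrary beam-width curves).** *Let $N,b\ge2$, $0<\delta\le1/4$, and $D=\lceil\log_bN\rceil$. If*

$$H\ge Cb^2D^2\log(2D/\delta),\tag{6}$$

*there is one environment in which every vector in $[\delta,1-\delta]^N$ is the beam-search curve $(\theta_1,\dots,\theta_N)$ of some truth law. At these depths,*

$$\mathfrak R^{\rm beam}(\infty,T)=\Theta(\min\{1,N/T\}).\tag{7}$$

Thus exact reliabilities at all other widths can leave the remaining value anywhere in $[\delta,1-\delta]$. Up to a constant, the best possible audit evaluates each width separately.

The construction makes the search perform integer division. Families of descendants grow by a factor $b$ per step, and the last family in the beam is cut to a remainder of $n$. Selection within that family records the remainder in the answer (SI Section S3).

For $b=2$ and a suitable $H=\Theta(\log^2N\log\log N)$, Theorems 1 and 2 give an exponential separation. At fixed small error, every particle filter can be audited with $(\log N)^{O(1)}$ labels, while some beam searches require order $N$.

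### 2.4 Stepwise selection pays the square root of depth

**Theorem 3 (Two-resource law for stepwise search).** *For $N\ge H\ge1$ and $M,T\ge1$,*

$$\mathfrak R^{\rm step}(M,T)=\Theta\!\left(\min\left\{1,\ \frac{\sqrt H\,(1+\log N)}T+\frac{H^{3/2}N}M\right\}\right).\tag{8}$$

*The upper bound is attained with deterministic budgets by an audit that knows nothing about the environment and uses only score comparisons.*

At $H=1$ this is the order found in [1]. For larger $H$, the retained percentiles are $H$ independent measurements of $n$. Each doubling of the budget then contains order $\sqrt H$ distinguishable targets, and reaching a leaf typical of budget $N$ costs order $NH$ generated steps (SI Section S4).

A particle filter can reveal its budget more precisely, because its population can multiply several measurements together before recording the result.

**Theorem 4 (Particle filters exceed the square-root law).** *For every $H$ there is $N_0(H)$ such that, for $N\ge N_0(H)$,*

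$$\mathfrak R^{\rm particle}(\infty,T)\ge c\min\left\{1,\ \frac{H^{3/2}\log N}{T\log^3(2H)}\right\}.\tag{9}$$

Polynomial dependence on depth and logarithmic dependence on $N$ are therefore both necessary in Theorem 1 (SI Section S5).

### 2.5 A geometric grid certifies a budget chosen after evaluation

Equation (5) uses a known environment. At fixed accuracy, ordinary runs of the search suffice.

**Corollary 5 (Certification from labeled outputs).** *Let $\varepsilon,\alpha\in(0,1/2)$. For any task population, labeling*

$$O\big(G\varepsilon^{-2}\log(2G/\alpha)\big),\qquad G=n_0+a\varepsilon^{-1}\log N,\tag{10}$$

*outputs estimates all task-averaged reliabilities $\theta_1,\dots,\theta_N$ within $\varepsilon$, simultaneously with probability at least $1-\alpha$. For stepwise search, $(a,n_0)=(\sqrt H,1)$. For particle filters, $(a,n_0)=(CH^4\log(2H),\,CH^6\log^2(2H))$.*

This audit needs no scores, likelihoods, or intermediate steps (SI Section S6).

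## 3. Discussion

Dependence between steps does not by itself prevent reuse of labels. What matters is whether the selection rule lets the output measure the budget. For stepwise search and particle filters, a geometric grid is safe once its spacing accounts for depth. A grid of powers of two can miss failures in both. Different parameters of one algorithm can also behave differently: at fixed beam width, the output law varies slowly with the branching factor (SI Section S4.4).

These are worst-case results. The lower bounds use constructed scorers and do not show that trained reward models behave this way. The constants in Theorem 1 are too large to prescribe a practical grid. That theorem concerns multinomial resampling at every step, and Theorem 2 uses a fixed number of children per parent. Other resampling and branching schemes need separate analysis.

We have not determined the depth exponent for particle filters. Up to logarithmic factors, the coefficient of $\log N$ lies between $H^{3/2}$ and $H^4$.

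## 4. Materials and methods

**Audits.** An audit may draw and score a child of any node it has seen, at the cost of one generated step. It may request an independent $\mathrm{Ber}(f(x))$ label for any leaf it has drawn. All choices, including stopping, may be adaptive. The expected budgets hold for every $f$, and $T$ is an integer. Score ties are broken by independent continuous keys.

**Marks.** In the constructions, every generated step carries an independent uniform *mark* in $(0,1)$. To obtain a finite tree, round the marks to a sufficiently fine grid after the other parameters have been fixed. Only finitely many budgets and threshold tests occur, so ties between marks and changes in test outcomes then have arbitrarily small probability. On a finite tree, real scores can represent any ordering. Multiplying these scores by a large constant makes weighted selection agree with maximization with probability arbitrarily close to one. We call such weights *steep*.

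**Classical facts.** Besides Pinsker's and Hoeffding's inequalities and Stirling's formula, we use the following.

- **(F1)** The divergence between two adaptively stopped transcripts is the expected sum of the divergences of their observations [12]. Also, $\operatorname{KL}(\mathrm{Ber}(\frac12)\Vert\mathrm{Ber}(\frac12+\delta))\le4\delta^2$ for $0<\delta\le1/4$.
- **(F2)** If two transcript laws have divergence at most $1/16$ and their targets differ by $\Delta$, every estimator has mean squared error at least $\Delta^2/10$ under one of them [13].
- **(F3)** For $0<\epsilon\le1$, an average of $q$ iid exponential variables is within a factor $e^{\pm\epsilon}$ of its mean, except with probability at most $2e^{-cq\epsilon^2}$.
- **(F4)** A degree-$d$ polynomial bounded by $B$ on $[-R,R]$ satisfies $|p'(x)|\le d^2B/R$ and $|p'(x)|\le dB/\sqrt{R^2-x^2}$ there. These are the inequalities of Markov and Bernstein [18].

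## 5. Conclusions

Logarithmic validation extends from a single selection to stepwise search and particle filtering, at a polynomial price in depth and with no assumption on the scorer. It does not extend to beam width, where exact evaluation of every other budget can leave one budget almost unconstrained. The choice of search rule therefore determines how much verified evidence can be shared across budgets.

# Supporting Information

## S1. From output laws to label cost

**Upper bound.** Let $Q_1,\dots,Q_N$ be laws on a finite set, and put $E=\sum_x\max_nQ_n(x)$. Since $\max_nQ_n\le Q_1+\sum_{n<N}(Q_{n+1}-Q_n)_+$,

$$E\le1+\sum_{n<N}\operatorname{TV}(Q_n,Q_{n+1}).$$

Draw $x_1,\dots,x_T$ independently from $q=\max_nQ_n/E$, obtain labels $Y_i$, and set

$$\widehat\theta_n=\frac12+\frac1T\sum_{i=1}^T\frac{Q_n(x_i)}{q(x_i)}\Big(Y_i-\frac12\Big).\tag{S1}$$

This estimator is unbiased, with variance at most $(4T)^{-1}\sum_xQ_n(x)^2/q(x)\le E/(4T)$. An audit that knows the environment can reach each chosen leaf by redrawing children. This proves (3).

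**Lower bound.** Suppose disjoint leaf sets $A_1,\dots,A_J$ and budgets $n_1,\dots,n_J\le N$ satisfy $Q_{n_j}(A_j)\ge1/2$. Under $f_0\equiv1/2$, some $A_j$ receives at most $T/J$ labels in expectation. Let $f_1=f_0+\delta\mathbf 1_{A_j}$, with $\delta=\frac18\min\{1,\sqrt{J/T}\}$. By (F1) the transcript divergence is at most $1/16$, and the two values of $\theta_{n_j}$ differ by at least $\delta/2$. By (F2), the risk is at least

$$c\min\{1,J/T\}.\tag{S2}$$

## S2. Universal regularity of particle filters

### S2.1. Resampling with a complex population size

For a nonnegative vector $\mu$, write $S(\mu)=\sum_x\mu_x$ and $\langle\mu,g\rangle=\sum_x\mu_xg_x$. For a multi-index $\alpha$, write $\mu^\alpha=\prod_x\mu_x^{\alpha_x}$ and $|\alpha|=\sum_x\alpha_x$. Products, exponentials, and absolute values of other vectors are coordinatewise. Call $V$ *scale-free* if $V(t\mu)=V(\mu)$ for all $t>0$.

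For a bounded function $V$ on $[0,\infty)^{X_h}$ and a nonzero $\mu\in[0,\infty)^{X_{h-1}}$, define

$$P_nV(\mu)=\mathbb E\,V(wZ),\qquad Z\sim\mathrm{Multinomial}\big(n,\ \mu K/S(\mu)\big).$$

Let $V_H(\mu)=\langle\mu,f\rangle/S(\mu)$. Functions defined through this normalization are set to zero at $\mu=0$. Applying the operator once for each level gives $\theta_n=(P_n^HV_H)(1)$.

The Poisson transform of $V$ is

$$U(\mu)=\sum_{Z}V(wZ)\prod_y\frac{e^{-\nu_y}\nu_y^{Z_y}}{Z_y!},\qquad\nu=\mu K,\tag{S3}$$

where $Z$ ranges over nonnegative integer vectors. It is entire in $\mu$ because $V$ is bounded. If $S(\mu)=1$, the coefficient of $s^n/n!$ in $e^sU(s\mu)$ is $P_nV(\mu)$. Cauchy's formula on $|s|=n$ therefore gives

$$P_nV(\mu)=\int_{-\pi}^{\pi}\kappa_n(\phi)\,U\!\left(\frac{ne^{i\phi}\mu}{S(\mu)}\right)d\phi,\qquad
\kappa_z(\phi)=\frac{\Gamma(z+1)e^z}{2\pi z^z}\,e^{z(e^{i\phi}-1-i\phi)}.\tag{S4}$$

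Fix

$$\eta=\frac1{72H^2},\qquad\Omega=\{z:|z|>1,\ |\arg z|<\eta\}.$$

For $z\in\Omega$, define the truncated operator

$$A_zV(\mu)=\int_{-\eta}^{\eta}\kappa_z(\phi)\,U\!\left(\frac{ze^{i\phi}\mu}{S(\mu)}\right)d\phi.\tag{S5}$$

The function $A_zV$ is scale-free. In this range, $\operatorname{Re}[z(e^{i\phi}-1-i\phi)]\le-|z|\phi^2/4$, and Stirling's formula bounds the prefactor of $\kappa_z$ by $C\sqrt{|z|}$. Hence

$$\int_{-\eta}^{\eta}|\kappa_z(\phi)|\,d\phi\le C.\tag{S6}$$

### S2.2. Sector representations

For $0<p,q\le1$, define the convex cone

$$\Sigma(p,q)=\{\rho e^{i\psi}:\rho\ge0,\ -\pi/2+p\le\psi\le\pi/2-q\}.$$

Its elements satisfy $\operatorname{Re}g\ge|g|\sin\min\{p,q\}$.

**Lemma S1.** *If $p^2\le\pi q$ and $q^2\le\pi p$, the map $g\mapsto1-e^{-g}$ sends $\Sigma(p,q)$ into itself.*

*Proof.* The cone is the intersection of the half-planes $\operatorname{Re}(e^{iq}g)\ge0$ and $\operatorname{Re}(e^{-ip}g)\ge0$. For $g=x+iy$, these read $x\ge y\tan q$ and $x\ge-y\tan p$. The image lies in the first half-plane exactly when $e^{-x}\cos(y-q)\le\cos q$. There are three cases.

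- If $y\ge0$, then $\cos(y-q)\le(1+y\tan q)\cos q\le e^x\cos q$.
- If $-\pi\le y<0$, then $\cos(y-q)\le\cos q$ and $x\ge0$.
- If $y<-\pi$, then $x\ge\pi p\ge q^2$, so $e^{-x}\le1-q^2/2\le\cos q$.

Complex conjugation, with $p$ and $q$ exchanged, gives the second half-plane. ∎

A *representation* of $V$ in a cone $\Sigma$, with *degree* $k$ and *size* $B$, is an identity

$$V(\mu)=\int\mu^\alpha e^{-\langle\mu,g\rangle}\,d\lambda\qquad(\mu\ge0)\tag{S7}$$

in which $|\alpha|\le k$, every coordinate of $g$ lies in $\Sigma$, and

$$\sup_{\mu\ge0}\int\mu^\alpha e^{-\langle\mu,|g|\rangle}\,d|\lambda|\le B.\tag{S8}$$

Here $\alpha$ and $g$ depend on the integration variable, and $\lambda$ is a $\sigma$-finite measure multiplied by a complex density. Its total mass may be infinite, which is what permits weights of unrestricted range.

Replacing $\mu$ by $\tau\mu$ in (S8) yields

$$\int\mu^\alpha e^{-\tau\langle\mu,|g|\rangle}\,d|\lambda|\le\tau^{-k}B\qquad(0<\tau\le1).\tag{S9}$$

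In particular, a representation in $\Sigma(\eta,\eta)$ converges absolutely and gives $|V|\le(\sin\eta)^{-k}B$.

### S2.3. One resampling step

**Lemma S2.** *Let $\frac1{24H}+3\eta\le\sigma\le\frac1{12H}$ and $\sigma'=\sigma-3\eta$. Suppose $V$ is scale-free and has a representation in $\Sigma(\sigma,\sigma)$ with degree $k$ and size $B$.*

*(a) For $z\in\Omega$, the function $A_zV$ has a representation in $\Sigma(\sigma',\sigma')$ with degree $k+1$ and size $(C/\eta)^{2k+2}B$.*

*(b) For integers $n\ge2$, we have $\Vert P_nV-A_nV\Vert_\infty\le C(C/\eta)^kB\,n^{k+1}e^{-n\eta^2/10}$.*

*Proof.* Put $\tau=\sin\eta$, and note that $\sigma'\ge\eta$.

**Rotation.** For fixed $\mu\ge0$, the integral $\int(t\mu)^\alpha e^{-t\langle\mu,g\rangle}d\lambda$ is holomorphic on $|\arg t|<\sigma$, by (S9). It equals $V(\mu)$ for $t>0$, and hence throughout that sector. Taking $t=e^{\pm i(\sigma-\eta)}$ gives representations of $V$, with the same degree and size, in each of

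$$\Sigma^+=\Sigma(2\sigma-\eta,\eta),\qquad\Sigma^-=\Sigma(\eta,2\sigma-\eta).$$

Since $(2\sigma)^2\le2\eta$, Lemma S1 applies to both cones.

**Poisson sampling.** Take either rotated representation and write $G=wg$. For independent $Z_y\sim\mathrm{Poisson}(\nu_y)$,

$$\mathbb E\big[(wZ)^\alpha e^{-\langle Z,G\rangle}\big]=w^\alpha\sum_{\beta\le\alpha}s_{\alpha\beta}\,\nu^\beta e^{-\langle\beta,G\rangle}e^{-\langle\nu,1-e^{-G}\rangle},\tag{S10}$$

where $s_{\alpha\beta}\ge0$ is a product of Stirling numbers of the second kind. Substitute $\nu=\mu K$. Then $\nu^\beta$ is a polynomial in $\mu$ with nonnegative coefficients and degree at most $k$. The last exponential becomes $e^{-\langle\mu,\tilde g\rangle}$, where

$$\tilde g_x=\sum_yK(x,y)(1-e^{-G_y}).$$

By Lemma S1 and convexity, $\tilde g_x\in\Sigma^\pm$. Moreover,

$$|e^{-G_y}|\le e^{-\tau|G_y|},\qquad|\tilde g_x|\ge\operatorname{Re}\tilde g_x\ge\sum_yK(x,y)(1-e^{-\tau|G_y|}).$$

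Integrating (S10) thus represents $U$ in $\Sigma^\pm$ with degree $k$. The integrand defining its size is bounded term by term by (S10) with $G$ replaced by $\tau|G|$. Its size is therefore at most

$$\sup_{\nu\ge0}\ \mathbb E\int(wZ)^\alpha e^{-\tau\langle wZ,|g|\rangle}\,d|\lambda|\le\tau^{-k}B=:B_1.$$

This bound also justifies exchanging expectation and integration. Denote the two resulting measures by $\lambda^\pm$. Since $|\tilde g_x|\le2$,

$$\int\mu^\alpha\,d|\lambda^\pm|\le e^{2S(\mu)}B_1.\tag{S11}$$

Both sides of

$$U(t\mu)=\int(t\mu)^\alpha e^{-t\langle\mu,\tilde g\rangle}\,d\lambda^\pm\tag{S12}$$

are consequently entire in $t$. They agree for $t>0$, so (S12) holds for every complex $t$.

**Normalization.** Fix $\xi=ze^{i\phi}$ with $|\phi|\le\eta$, so that $|\arg\xi|\le2\eta$. Let $S=S(\mu)>0$.

If $-\sigma-2\eta\le\arg t\le0$, then $t\Sigma^+\subset\Sigma(\eta,\eta)$. Equations (S12) and (S9) give $|U(t\mu)|\le\tau^{-k}B_1$. For the conjugate range of $t$, use $\Sigma^-$. Hence $\zeta\mapsto U(\xi\mu/\zeta)$ is bounded on $|\arg\zeta|\le\sigma$, and it is holomorphic for $\zeta\ne0$. Cauchy's formula on the positively oriented boundary of this sector gives

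$$U(\xi\mu/S)=\frac1{2\pi i}\int U(\xi\mu/\zeta)\,\frac{2S}{\zeta^2-S^2}\,d\zeta.\tag{S13}$$

The arcs near zero and infinity contribute nothing in the limit.

On the upper ray $\zeta=\rho e^{i\sigma}$, use (S12) with $\lambda^+$ and $t=\xi/\zeta$. Since $|\arg t+\sigma|\le2\eta$,

$$t\Sigma^+\subset\Sigma(\sigma-3\eta,\sigma-\eta)\subset\Sigma(\sigma',\sigma').$$

Let $\omega=e^{i(\pi/2-\sigma')}$. Then $\operatorname{Re}(\omega\zeta)=-\rho\sin3\eta$, and

$$\frac{2S}{\zeta^2-S^2}=-2\omega S\int_0^\infty\!\!\int_0^\infty e^{-(s\omega+s')S}\,e^{(s\omega-s')\zeta}\,ds\,ds',\qquad
\big|e^{(s\omega-s')\zeta}\big|\le e^{-(s+s')\eta\rho}.\tag{S14}$$

On the lower ray, use $\lambda^-$ and $\bar\omega$.

Substituting into (S13) produces the form (S7). The factor $S$ raises the degree by one. On the upper ray the new exponent has coordinates $t\tilde g_x+s\omega+s'$. All three summands lie in $\Sigma(\sigma',\sigma')$, so their sum does too, and

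$$|t\tilde g_x+s\omega+s'|\ge\tau\big(|t\tilde g_x|+s+s'\big).\tag{S15}$$

The lower ray is symmetric.

To bound the size, first replace the modulus of the exponent by $|t\tilde g_x|+s+s'$. The integral against $|\lambda^\pm|$ is at most $B_1$, by (S8) at the point $|t|\mu$. Integrating over $s$, $s'$, and both rays gives at most

$$\frac{B_1}{\pi}\int_0^\infty\frac{2S}{(S+\eta\rho)^2}\,d\rho\le\frac{B_1}\eta,$$

uniformly in $\mu$. By (S15) and the rescaling used in (S9), the actual size is at most $\tau^{-k-1}B_1/\eta$. The same estimate gives absolute convergence of the combined integral. At $\mu=0$ it vanishes because of the factor $S$. Integrating over $\phi$ and using (S6) proves (a).

**Truncation.** We may assume $S(\mu)=1$. Let $\eta\le|\phi|\le\pi$. Every $G\in\Sigma^+$ satisfies

$$\operatorname{Re}e^{i\phi-G}\le1-\eta^2/10.\tag{S16}$$

Indeed, if $|G|\ge\eta/2$, the modulus of $e^{i\phi-G}$ is at most $e^{-\tau\eta/2}$. Otherwise its modulus is at most one and its argument is at least $\eta/2$ from $2\pi\mathbb Z$, so its real part is at most $\cos(\eta/2)$.

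The number $1-\langle\mu,\tilde g\rangle$ is a convex combination of the numbers $e^{-G_y}$. Equations (S11), (S12), and (S16) give

$$\big|e^{n(e^{i\phi}-1)}\,U(ne^{i\phi}\mu)\big|\le e^2B_1n^ke^{-n\eta^2/10}.$$

Since $n!e^nn^{-n}\le e\sqrt n$, comparing (S4) with (S5) proves (b). ∎

### S2.4. Iteration and the slope bound

The terminal function has the representation

$$V_H(\mu)=\sum_xf(x)\,\mu_x\int_0^\infty e^{-sS(\mu)}\,ds,$$

with positive real exponents, degree one, and size one. Start with $\sigma=1/(12H)$ and apply Lemma S2(a) $H$ times. The total loss of angle is $3\eta H=1/(24H)$, so its hypothesis holds at every step. All sizes are at most $(C/\eta)^{H^2+3H}$.

Set $\Phi(z)=(A_z^HV_H)(1)$. Each iterate is bounded uniformly in $z$ and $\mu$, so the series (S3) converges locally uniformly. By induction, $\Phi$ is holomorphic on $\Omega$.

The operators $P_n$ contract the supremum norm. Telescoping $P_n^H-A_n^H$ and applying Lemma S2(b) gives, with $L=CH^2\log(2H)\ge1$,

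$$|\Phi(z)|\le e^L,\qquad|\theta_n-\Phi(n)|\le e^Ln^{H+1}e^{-n\eta^2/10}.\tag{S17}$$

Let $n_0=C'H^6\log^2(2H)$, with $C'$ a sufficiently large universal constant. The last error is at most $1/n$ whenever $n\ge n_0/2$.

Fix $n\ge n_0$, and put $R=\lfloor\eta n/4\rfloor$ and $d=\lceil2L\rceil$. The choice of $n_0$ ensures $R\ge d^2$. The closed disc of radius $2R$ about $n$ lies in $\Omega$. If $p$ is the degree-$d$ Taylor polynomial of $\Phi$ at $n$, Cauchy's estimates give

$$|\Phi(z)-p(z)|\le e^L2^{-d}\le1\qquad(|z-n|\le R).$$

Since reliabilities lie in $[0,1]$, we obtain $|p(j)|\le3$ at every integer $j\in[n-R,n+R]$.

Let $B_*$ be the maximum of $|p|$ on this interval. Every point is within $1/2$ of such an integer, so Markov's inequality gives $B_*\le3+d^2B_*/(2R)$. Hence $B_*\le6$. This step is the argument of Ehlich and Zeller [17].

On $[n,n+1]$, Bernstein's inequality gives $|p'|\le7d/R$, and Cauchy's estimate gives $|(\Phi-p)'|\le2/R$. Therefore

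$$|\theta_{n+1}-\theta_n|\le\frac{7d+2}R+\frac2n\le\frac{CH^4\log(2H)}n.$$

Taking the supremum over $f$ proves (4). Inserting it into (3), with the trivial bound one for $n<n_0$, proves (5).

Finally, multiply the last-level scores by a constant tending to infinity. The output laws converge to those of highest-score selection, and (4) passes to the limit. This completes the proof of Theorem 1. ∎

## S3. Beam search can record its exact width

**Remainders.** For $n\le N$ and $0\le j\le D$, let $r_j\in\{1,\dots,b^j\}$ be congruent to $n$ modulo $b^j$. Then $r_0=1$ and $r_D=n$.

**A probe of order $j$.** Consider the following $j+D+2$ steps. Each score is a function of the node's own history and does not involve $n$.

1. Score each child by its fresh mark $u$. Call the $n$ survivors founders.
2. For $j$ steps, give each child the mark $u$ of its founder as its score.
3. For one step, prefer smaller founder marks, and among equal founder marks prefer a larger fresh mark $v$.
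4. For $D$ steps, let each child inherit its parent's score.

After $i$ steps of stage 2, position $t$ of the sorted beam descends from the founder of rank $\lceil t/b^i\rceil$. This follows by induction, because every retained node has exactly $b$ children with its score. At the end of stage 2, the surviving family with the smallest mark therefore has size

$$n-(\lceil n/b^j\rceil-1)b^j=r_j.$$

The best node in stage 3 is a child of this family. Its mark $v$ is the maximum of $br_j$ independent uniforms, so $-\log v$ is exponential with rate $br_j$.

During stage 4, the number of descendants of this node multiplies by $b$ until they fill the beam. Since $b^D\ge n$, every later output contains $v$ in its history. The marks recorded by successive probes are independent.

**Decoding.** Run $q=\lceil Cb^2\log(2D/\delta)\rceil$ probes of each order $1,\dots,D$. This takes at most $qD(2D+2)$ steps, as allowed by (6). Any remaining levels have a single child per node.

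By (F3), the returned leaf estimates every $\log r_j$ within $1/(3b)$, except with probability $\delta/2$. Given $r_{j-1}$, the possible values of $r_j$ are at least $b^{j-1}$ apart and at most $b^j$. Their logarithms are therefore at least $1/b$ apart, and choosing the nearest one recovers $r_j$. Proceeding up to $j=D$ recovers $n$. After rounding the marks, we have a function $\widehat n$ of the leaf, with values in $\{1,\dots,N\}$, such that

$$Q_n(\widehat n=n)\ge1-\delta\qquad(n\le N).\tag{S18}$$

**Exact realization.** The stochastic matrix $\Pi_{nj}=Q_n(\widehat n=j)$ satisfies $\Vert\Pi x\Vert_\infty\ge(1-2\delta)\Vert x\Vert_\infty$, as is seen from a row where $|x_n|$ is largest. Thus $\Pi$ is invertible. For a prescribed curve $t\in[\delta,1-\delta]^N$, put $x=\Pi^{-1}(t-\frac12\mathbf 1)$. Then $\Vert x\Vert_\infty\le1/2$, so $f=\frac12+x_{\widehat n}$ is a truth law. It satisfies $\theta_n=t_n$ for every $n$.

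Equations (S18) and (S2) give the lower bound in (7). For the upper bound, label $\lfloor T/N\rfloor$ outputs at each width, or report $1/2$ if $T<N$. This proves Theorem 2. ∎

## S4. The two-resource law for stepwise search

### S4.1. An audit based on ranks

Divide the budgets into blocks $2^{j-1}<n\le2^j$, for $0\le j\le\lceil\log_2N\rceil$. For block $j$, put $m=2^{j+1}$. The best member of a uniform $n$-subset of $m$ candidates has rank $i$ with probability

$$p_n(i)=\binom{m-i}{n-1}\Big/\binom mn,$$

as in the single-step estimators of [3,19].

Given a rank vector $(i_1,\dots,i_H)$, build a path by drawing $m$ children at step $h$ and moving to the one of rank $i_h$. A uniform subset of an iid pool is an iid sample. Hence a rank vector with law $p_n^{\otimes H}$ produces a leaf with law $Q_n$, in every environment.

For $n$ and $n+1$ in the same block,

$$\frac{p_{n+1}(i)}{p_n(i)}=\frac{(n+1)(m-i-n+1)}{n(m-n)},\qquad\operatorname{Var}_{p_n}(i)=\frac{n(m+1)(m-n)}{(n+1)^2(n+2)}.$$

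It follows that

$$\operatorname{KL}(p_{n+1}\Vert p_n)\le\chi^2(p_{n+1}\Vert p_n)=\frac{m+1}{n(n+2)(m-n)}\le\frac2{n^2}.$$

Pinsker's inequality gives $\operatorname{TV}(p_n^{\otimes H},p_{n+1}^{\otimes H})\le\sqrt H/n$. The envelope of the rank-vector laws in one block therefore has mass at most $2\sqrt H$.

Apply (S1) to rank vectors, using $T_0$ independent paths per block. The risk is at most $\sqrt H/(2T_0)$. The audit uses $T_0(1+\lceil\log_2N\rceil)$ labels and at most $8NHT_0$ generated steps. Take the largest integer $T_0$ allowed by both budgets, and report $1/2$ if $T_0=0$. This proves the upper bound in (8).

### S4.2. The label cost

Score each node by its mark $u$, and write $E=-\log u$. Under budget $n$, the retained values $E_1,\dots,E_H$ are independent exponentials with rate $n$. The variable $\log(n\sum_{h\le k}E_h)$ is the logarithm of a $\mathrm{Gamma}(k,1)$ variable. Its mean $\gamma_k$ does not depend on $n$, and its variance is $\sum_{i\ge k}i^{-2}\le2/k$. Chebyshev's inequality gives

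$$Q_n\Big\{\Big|\log n+\log\sum_{h\le k}E_h-\gamma_k\Big|\le\frac4{\sqrt k}\Big\}\ge\frac78.\tag{S19}$$

These events are disjoint for budgets whose logarithms are at least $9/\sqrt k$ apart.

Take $k=H$, start at $\lceil\sqrt N\rceil$, and repeatedly replace $n$ by $\lceil ne^{9/\sqrt H}\rceil$. Since $N\ge H$, each logarithmic increment is at most $10/\sqrt H$. This gives at least $c\sqrt H(1+\log N)$ budgets up to $N$. Equation (S2) yields the label term in (8).

### S4.3. The generation cost

Keep this environment and set $k=\lceil H/2\rceil$. The same spacing construction gives $J\ge c\sqrt H$ budgets $n_j\in[N/2,N]$ with disjoint events (S19). Say that a node at depth $k$ has class $j$ if it satisfies the event for $n_j$.

Call a step *rare* if $E\le10/N$. Let $A_j$ contain the leaves that descend from class $j$ and for which at least half of the steps $k,\dots,H$ are rare. Under $Q_{n_j}$, a step fails to be rare with probability at most $e^{-5}$. Markov's inequality gives $Q_{n_j}(A_j)\ge7/8-2e^{-5}$. After rounding, $Q_{n_j}(A_j)\ge3/4$, and an ordinary generated child is rare with probability at most $11/N$.

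Give each node $v$ at depth $k$ an independent bit $B_v$. Set $f(x)=B_v$ if $x\in\bigcup_jA_j$ descends from $v$, and set $f(x)=0$ otherwise. Under the first prior, all bits are fair.

Let $T_j$ count the class-$j$ bits that the audit reveals. Revealing $B_v$ requires at least $H/4$ rare generated nodes in the subtree rooted at $v$, counting $v$ itself. These subtrees are disjoint, so

$$\sum_j\mathbb E\,T_j\le\frac{44M}{NH}.$$

Choose $j$ with $\mathbb E\,T_j\le44M/(NHJ)$. Under the second prior, give the class-$j$ bits mean $\frac12+\delta$, where

$$\delta=\frac18\min\Big\{1,\sqrt{NHJ/(44M)}\Big\}.$$

Only the first observation of each such bit contributes to the transcript divergence, which is at most $1/16$ by (F1). The prior means of $\theta_{n_j}$ differ by at least $3\delta/4$.

Under either prior, the variance of $\theta_{n_j}$ is at most the largest probability that the search visits any one node at depth $k$. Fine rounding makes this at most $(\delta/100)^2$. Apply (F2) to the two prior means, followed by the triangle inequality in $L^2$. One of the two Bayes risks is at least

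$$c\delta^2\ge c'\min\{1,H^{3/2}N/M\}.$$

Together with Sections S4.1 and S4.2, this proves Theorem 3. ∎

### S4.4. Sensitivity to the number of children

List the randomized score percentiles of $n$ iid children in decreasing order. Their negative logarithms have independent exponential spacings with rates $n,n-1,\dots$. The law of a child given its parent and percentile does not depend on $n$. The divergence from rate $a$ to rate $a+1$ is $1/a-\log(1+1/a)\le1/(2a^2)$.

Stepwise search uses one spacing per step. The chain rule and Pinsker's inequality give, in every environment,

$$\operatorname{TV}(Q_n,Q_{n+1})\le\frac{\sqrt H}{2n}.\tag{S20}$$

Now consider a beam of fixed width $k$ with branching factor $n\ge2k$. Merging the $k$ sorted lists of children finds the survivors after at most $2k$ spacings are read, each with rate at least $n/2$. Changing the branching factor from $n$ to $n+1$ therefore moves the output law by at most $\sqrt{2kH}/n$ in total variation.

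## S5. A particle filter can amplify its population size

For bounded $H$, steep weights reproduce stepwise search, and Theorem 4 follows from Section S4.2. Assume that $H$ exceeds a sufficiently large universal constant. Put

$$\ell=\log H,\qquad q=\lceil C\ell^3\rceil,\qquad d=\lfloor H/(8q)\rfloor.$$

We construct an output that estimates $\log n$ within $C\ell^3H^{-3/2}$.

**Stage 1: a rough estimate.** For $\lfloor H/4\rfloor$ steps, use steep weights increasing in the mark, so that all particles continue from the best node. By (S19), their common history determines a number $\nu\ge2$ such that, for large $n$ and with probability at least $7/8$,

$$y:=\log(n/\nu)\quad\text{satisfies}\quad|y|\le\frac1{100\ell}.$$

Later transitions and weights may depend on $\nu$. Condition on such a history. Below, $o(1)$ denotes a term that tends to zero in probability as $n\to\infty$ with $H$ fixed, uniformly in these $\nu$.

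**Stage 2: multiplication.** All particles start with type $0$. At step $j=1,\dots,d$, each child acquires type $j$ with probability $1/\nu$ and otherwise inherits its parent's type. At this step, type $j$ has weight $\nu$ and all other types have weight one.

The numbers $k_j$ of newly typed particles are independent $\mathrm{Binomial}(n,1/\nu)$ variables. Each exceeds $\ell$ with probability at most $(3/\ell)^\ell$ and is positive with probability at least $0.6$. With probability at least $0.99$, therefore, all $k_j\le\ell$ and at least $d/2$ of them are positive. Condition on such values.

At step $j$, the older types keep the fraction

$$\frac{n-k_j}{n-k_j+\nu k_j}=\frac1{1+k_je^{-y}}+o(1)$$

of the total weight. By the law of large numbers, their relative proportions change by $o(1)$. At the end of this stage, the weight fraction of types at most $i$ is $F_i+o(1)$, where

$$F_i=\prod_{j=i+1}^d\frac1{1+k_je^{-y}},\qquad0\le i\le d.\tag{S21}$$

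**Stage 3: recording the fractions.** Put $\Lambda=H(1+2\ell)^d$, so that $\Lambda F_i\ge H$, and put $W=3\ell(1+\Lambda)$.

In one initial step, each child becomes a *recorder* with probability $\nu^{-1/2}$, and the other particles have weight one. At least one recorder appears with probability tending to one. Recorders and all their descendants remain recorders and have weight $W$. Other particles keep their types.

A *reading of $F_i$* takes two steps. In the first, a non-recorder has weight $1+\Lambda\mathbf 1\{\text{type}\le i\}$. In the second, it has the reciprocal weight. The expected recorder fraction grows by at most the constant factor $W(1+\Lambda)$ per step, so it remains $o(1)$. By the law of large numbers, the average weight in the first step is

$$\bar w=1+\Lambda F_i+o(1),$$

and the second step restores the weight fractions (S21) up to $o(1)$. Readings can thus be repeated. Schedule $q$ readings of each of $F_0,\dots,F_{d-1}$, followed by $\lfloor H/8\rfloor$ further readings of $F_0$.

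Follow the initial recorder with the smallest mark, then its child with the smallest mark, and so on. Suppose the current generation has average weight $\bar w$. For $0\le x\le W$, the conditional probability that the followed particle has no child with mark at most $x/W$ is

$$\Big(1-\frac{x}{n\bar w}\Big)^n=e^{-x/\bar w}+o(1).\tag{S22}$$

Since $\bar w\le1+\Lambda+o(1)$ at every step, this lineage dies out with probability at most $H^{-2}+o(1)$.

In one final step, use steep weights that prefer recorders and order them by their Stage 3 marks, lexicographically smallest first. If the followed lineage survives, it is the output. By (S22), each reading of $F_i$ leaves in the output a mark that, multiplied by $W$, is asymptotically exponential with mean

$$1+\Lambda F_i=\Lambda F_i\,(1+O(1/H)).$$

Equation (S22) holds conditionally on the past, so these exponential limits are independent. The only discrepancy is the extinction event, on which one of them exceeds $W$.

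The total depth is at most $H/4+d+2qd+H/4+2\le H$. Unused levels can be added to Stage 1.

**Decoding.** By (F3), with probability at least $0.99$ the first readings estimate every $\log F_i$ within $1/(100\ell)$. Recall that $F_d=1$ and $F_j/F_{j-1}=1+k_je^{-y}$. The estimated ratio minus one differs from $k_j$ by at most

$$(1+2\ell)(e^{1/(50\ell)}-1)+\ell(e^{1/(100\ell)}-1)<\tfrac12.$$

Rounding therefore recovers every $k_j$ exactly.

With probability at least $0.99$, the remaining readings estimate

$$-\log F_0=\sum_{j=1}^d\log(1+k_je^{-y})$$

within $C/\sqrt H$. On $|y|\le1/2$, the derivative of the right side is at most $-d/6$, because each positive $k_j$ contributes at most $-1/3$. Inverting this known function estimates $y$, and hence $\log n=\log\nu+y$, within

$$\frac C{d\sqrt H}\le\Delta:=\frac{C'\ell^3}{H^{3/2}}.$$

The total success probability exceeds $3/4$ for all $n\ge n_*(H)$, where we may take $n_*(H)\ge1/\Delta$.

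Now fix $N\ge n_*(H)^2$. Round the marks and choose finite steep weights so that success remains above $1/2$ for $n_*(H)\le n\le N$. This range contains at least $c\Delta^{-1}\log N$ integers whose logarithms are at least $3\Delta$ apart. Their decoding events are disjoint, and (S2) proves Theorem 4. ∎

## S6. Simultaneous certification

By (4) and (S20), the pairs $(a,n_0)$ in Corollary 5 satisfy

$$|\theta_n-\theta_g|\le a(n-g)/g\qquad(n\ge g\ge n_0)$$

on every task, and hence after averaging over tasks.

Following the grid argument of [1], include every budget up to $\lceil n_0\rceil$ and then repeatedly replace $g$ by $\lfloor g(1+\varepsilon/(2a))\rfloor+1$. The number $G'$ of grid points up to $N$ is $O(G)$. Every budget has reliability within $\varepsilon/2$ of the last grid point not exceeding it.

At each grid point, run the search on $\lceil2\varepsilon^{-2}\log(2G'/\alpha)\rceil$ independent tasks and label the outputs. By Hoeffding's inequality and a union bound, all grid averages are within $\varepsilon/2$ of their means with probability at least $1-\alpha$. This proves Corollary 5. ∎
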